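# CoLift: Collaborative Nonconvex Learning via Pairwise Model Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does it cost to train a personalized model for each of $n$ clients when nobody knows which clients are alike? We study this question for smooth nonconvex losses with bounded-variance stochastic gradients, when the target gradient norm $\varepsilon$ is polynomially small in $n$. Two clients *conflict* if they rank some pair of models in opposite orders. The margins of these conflicts define an effective number of tasks $\Phi\in[1,n]$. We give an algorithm, CoLift, that finds an $\varepsilon$-stationary point for every client at the total gradient cost of $n^{o(1)}\Phi$ worst-case training runs, and in the parallel time of $n^{o(1)}$ runs. It is not told the conflicts, and it needs no clusters, shared stationary points or similar gradients. For every prescribed matrix of conflict bounds, both guarantees are minimax optimal in high dimension up to the factor $n^{o(1)}$, even among algorithms that know the matrix.

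## 1 Introduction

Suppose that $n$ clients start from a common model $x^0\in\mathbb R^d$, and client $i$ wants a point with $\|\nabla f_i(x)\|\le\varepsilon$ for its own loss $f_i$. With smoothness $L$, initial gap $\Delta$ and gradient variance $\sigma^2$, the worst-case number of stochastic gradients that one client needs for small $\varepsilon$ is of order
$$N:=L\Delta\sigma^2/\varepsilon^4$$
[1, 2]. Training everyone separately costs $nN$. The basic question of collaborative learning is which relations among clients reduce this cost, and whether they can be exploited when they are unknown.

Clustering methods assume separated groups of similar clients [3, 4]. CoBo, proposed by Hashemi, He and Jaggi [5], seeks a finer structure. Each pair of clients tests whether its gradients agree at the midpoint of its two models, and collaborates while they do. Clients can therefore share the early part of training and separate later. The analysis in [5] does not capture this benefit. It assumes clusters with shared stationary points and exact client selection, and its bound for each client has the order of local SGD. Other analyses obtain speedups by averaging gradients, which requires peer biases that are small, cancel, or can be corrected (Section 4).

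In this paper we show that, for small $\varepsilon$, it is enough for clients to agree roughly on *which of two models is better*. Their losses may be on unrelated scales and have different stationary points, and agreement need not be transitive. Under the standard smoothness, variance and gap assumptions, our contributions are as follows.

- We define the conflict between two clients, a finite-distance version of the midpoint test, and an effective number of tasks $\Phi$ that accounts for conflicts at all scales.
- We propose CoLift. For $\varepsilon^2\le\min\{L\Delta,\sigma^2\}/n^4$, it serves all clients with $n^{o(1)}\Phi N$ stochastic gradients in $n^{o(1)}N$ rounds, with no information about their relations.
- For small $\varepsilon$ and high dimension, we prove worst-case lower bounds of $\Omega(\Phi N)$ gradients and $\Omega(N)$ rounds for every matrix of conflict bounds.
- In the same regime, we construct instances with $\Phi\le2$ on which keeping all clients computing in every round costs $\Omega(nN)$ gradients.

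## 2 Problem formulation

In each *round*, each client may compute one stochastic gradient of its own loss, at a point that can depend on all earlier answers. Communication is free. The *work* is the total number of stochastic gradients. An algorithm *succeeds* if it outputs an $\varepsilon$-stationary point of every $f_i$. We assume $n\ge2$.

**Conflict between two clients.** The gain of client $i$ at a model $x$ is $v_i(x)=\max\{f_i(x^0)-f_i(x),0\}\in[0,\Delta]$. The conflict between $i$ and $j$ is
$$\kappa_{ij}=\sup_{x,y}\ \min\{v_i(x)-v_i(y),\ v_j(y)-v_j(x)\}.\tag{Conflict}$$
It is the largest margin by which they can prefer opposite members of a pair of models. For quadratic losses, $f_i(y)-f_i(x)=\langle\nabla f_i(\frac{x+y}2),y-x\rangle$. Opposite preferences then mean that the two midpoint gradients have opposite signs along $y-x$.

**Effective number of tasks.** For a symmetric nonnegative matrix $\kappa$, let
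$$\Phi(\kappa)=\frac1\Delta\max\Big\{\sum_{i=1}^n r_i:\ r\in[0,\Delta]^n,\ \ \min\{r_i,r_j\}\le\kappa_{ij}\ \text{ for all } i\ne j\Big\}.\tag{Tasks}$$
Unrelated tasks with gaps $r_i$ and $r_j$ have conflict at most $\min\{r_i,r_j\}$. Thus $\Phi$ measures how much unrelated training is consistent with $\kappa$. We have $1\le\Phi\le n$, and for $0<r\le\Delta$,
$$\text{at most }\Phi\Delta/r\text{ clients can have pairwise conflicts at least }r.\tag{1}$$

Small conflict is a weak relation. It does not imply that progress by $i$ helps $j$, since $j$ may be indifferent. It satisfies no triangle inequality, since a client with a constant loss agrees with everyone. Moreover, an algorithm sees a conflict only after it has paid to find two models that witness it.

### 2.1 Algorithm

CoLift lets a few clients train and lets the others adopt their models. When this helps too few clients, the models just trained witness many conflicts, and the algorithm uses them to split its groups. This is done at $m$ scales of gain. Set
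$$\ell=\lceil\log_2 4n\rceil,\qquad m=\lceil(\ell/\log_2\ell)^{1/4}\rceil,\qquad Z=4m\,2^{\sqrt{\ell\log_2\ell}},\qquad p=\lceil C_0m\ell\rceil,$$
$$Q=(2n)^{1/m},\qquad h_k=Q^k\Delta/n,\qquad \delta_k=h_{k-1}/(2\ell),\qquad\tau=\delta_1/4,$$
where $C_0$ is a large universal constant. Note that $h_m=2\Delta$.

We use two primitives, implemented with stochastic gradients in Appendix A.3.

- **Scores.** Whenever a model $x$ is produced, each client stores an estimate $s_i(x)$ of $f_i(x^0)-f_i(x)$, with target accuracy $\tau$. We set $s_i(x^0)=0$.
- **Hops.** $\mathrm{Hop}(i,x)$ runs a short stretch of local training. It either *finishes* client $i$ with an $\varepsilon$-stationary point, or returns $y$ with $s_i(y)\ge s_i(x)+h_0$.

A *hierarchy* on a set $\mathcal A$ of clients is a sequence of partitions $\Pi_0,\dots,\Pi_m$ of $\mathcal A$, each refining the next, where $\Pi_0$ consists of singletons. The *children* of a group in $\Pi_k$ are the groups of $\Pi_{k-1}$ inside it. Groups at different levels are regarded as distinct. The *trivial* hierarchy has $\Pi_k=\{\mathcal A\}$ for all $k\ge1$.

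**Algorithm 1 (CoLift).** While some client is unfinished, run the following *pass*.

1. Let $\mathcal A$ be the set of unfinished clients, with the trivial hierarchy.
2. Run an *epoch*: erase all marks, and call $\mathrm{Lift}(m,S,(x^0)_{i\in S})$ for all $S\in\Pi_m$ in parallel.
3. Find the most common mark. If it is "finished", end the pass.
4. Otherwise it is a pair $(k,j)$. In each level-$k$ group, apply Lemma 2 to the clients with this mark. This keeps some of them and divides them into new groups. Restrict $\mathcal A$ and all partitions to the kept clients, and intersect $\Pi_0,\dots,\Pi_k$ with the new groups. Return to step 2.

**Procedure $\mathrm{Lift}(k,S,(b_i)_{i\in S})$.** The aim is to raise the scores in $S$ by $h_k$, starting from the models $b_i$.

For $k=0$ and $S=\{i\}$, return $\emptyset$ if $i$ is marked. Otherwise run $\mathrm{Hop}(i,b_i)$. If it finishes $i$, mark $i$ "finished" and return $\emptyset$. If it produces $y$, return $\{y\}$.

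For $k\ge1$, set $x_i=b_i$ and repeat the following iteration.

1. Let $U$ be the set of unmarked $i\in S$ with $s_i(x_i)<s_i(b_i)+h_k$. If $|U|\le k|S|/(2m)$, return $\{x_i:i\in S\}$.
2. Sample $p$ clients independently and uniformly from $S$. For each child $S'$ containing a sampled client, compute $Y(S')=\mathrm{Lift}(k-1,S',(x_i)_{i\in S'})$, in parallel. For all $i\in S$, put
$$u_i(S')=\max_{y\in Y(S')}s_i(y)-s_i(x_i),\qquad \max\emptyset=-\infty.$$
Call $S'$ *useful* if at least $|S|/Z$ clients $i\in U$ have $u_i(S')\ge h_{k-1}/2$.
3. If a sampled child is useful, choose one. Each $i\in U$ with $u_i(S')\ge h_{k-1}/2$ replaces $x_i$ by its best model in $Y(S')$.
4. Otherwise *sweep* $S$: run all remaining children in parallel, from the same models $x_i$. Abort if the useful children contain more than $|S|/(4m)$ clients in total. Give the mark $(k,j)$ to each still unmarked $i\in U$ whose own child $S'$ is not useful and satisfies $u_i(S')\ge h_{k-1}$. Here $j$ is the index of this sweep among the sweeps of $S$ in the epoch.

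**Remark (Extensions).** The bounds on the number of hops use only (1) and the two primitives. Smoothness and the geometry of $\mathbb R^d$ enter only through the cost of implementing the primitives.

## 3 Theoretical results

We use the three standard assumptions of [5].

**(A1) Smoothness.** Every $\nabla f_i$ is $L$-Lipschitz.

**(A2) Noise bound.** Each query returns an unbiased estimate of $\nabla f_i(x)$, computed from fresh randomness, with mean squared error at most $\sigma^2$.

**(A3) Bounded gap.** For every $i$, $f_i(x^0)-\inf f_i\le\Delta$.

No relation among the clients is assumed. The following examples show when $\Phi$ is small.

**Example 1 (Distorted clusters).** Let $f_i=\psi_i\circ g_{k(i)}+e_i$, where $k(i)\in[K]$, the function $\psi_i$ is nondecreasing, and $|e_i|\le\zeta$. Take $i,j$ with $k(i)=k(j)=k$. If $g_k(x)\ge g_k(y)$, then $v_i(x)-v_i(y)\le2\zeta$. Otherwise $v_j(y)-v_j(x)\le2\zeta$. Hence $\kappa_{ij}\le2\zeta$ and $\Phi\le K+2n\zeta/\Delta$. The perturbations can move every stationary point and change gradients by much more than $\varepsilon$. The quadratic example of [5] is a special case with $\zeta=0$.

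**Example 2 (No clusters).** Let $f_i=\psi_i\circ g_{\theta_i}$ with hidden $\theta_i\in[0,1]$. Suppose that each $\psi_i$ is nondecreasing and $1$-Lipschitz, and that $|g_\theta-g_{\theta'}|\le\Delta|\theta-\theta'|$. Adding the two margins in (Conflict) gives $\kappa_{ij}\le\Delta|\theta_i-\theta_j|$. The $k$-th largest $r_i$ in (Tasks) is therefore at most $2\Delta/k$, so $\Phi=O(\log n)$. By comparison, budgeting for $K$ cluster models plus fine-tuning over a gap $\Delta/K$ per client gives $K+n/K\ge2\sqrt n$ runs.

Throughout, $\Lambda$ denotes a factor
$$\Lambda=\exp\big(O(\ell^{3/4}(\log\ell)^{1/4})\big)=n^{o(1)},$$
whose universal constant may change from line to line.

**Theorem 1.** *Suppose that (A1)–(A3) hold and $\varepsilon^2\le\min\{L\Delta,\sigma^2\}/n^4$. Given only $x^0,n,L,\Delta,\sigma,\varepsilon$, with probability at least $1-(4n)^{-2}$, CoLift succeeds with*
$$\text{work}\le\Lambda\,\Phi(\kappa)\,N\qquad\text{and}\qquad\text{rounds}\le\Lambda N.$$

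In Example 2, all $n$ models thus cost $n^{o(1)}$ training runs, although neither the order of the $\theta_i$ nor the functions $\psi_i$ are known.

Call $i$ and $j$ *collaborative* if $\|\nabla f_i-\nabla f_j\|\le\frac12\|\nabla f_i+\nabla f_j\|$ everywhere. This covers the range $M_{ij}^2<1/5$ in the theorem of [5]. Conflicts between such clients can be ignored.

**Corollary 2.** *Under the conditions of Theorem 1, let $\kappa'$ be obtained from $\kappa$ by setting the entries of collaborative pairs to zero. With probability at least $3/4$, an algorithm with the same inputs succeeds with work at most $\Lambda\Phi(\kappa')N$ in at most $\Lambda N$ rounds.*

The next theorem gives the matching lower bounds.

**Theorem 3.** *There is a universal $c>0$ such that the following hold in sufficiently high dimension whenever $\varepsilon^2\le c\min\{L\Delta/n,\sigma^2\}$.*

*(a) Let $\rho$ be any symmetric nonnegative matrix. Consider a randomized algorithm, which may depend on $\rho$. Suppose that on every instance satisfying (A1)–(A3) and $\kappa\le\rho$, it succeeds with probability at least $1/2$ within work $W$ and $R$ rounds. Then $W\ge c\,\Phi(\rho)N$ and $R\ge cN$.*

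*(b) There is a distribution over instances satisfying (A1)–(A3), with $\sup_x|f_i(x)-f_j(x)|=O(\varepsilon^2/L)$ for all $i,j$ and $\Phi(\kappa)\le2$, with the following property. For any algorithm that runs at most $cN$ rounds, with probability at least $3/4$, no client's output is $\varepsilon$-stationary.*

Theorems 1 and 3(a) determine the minimax work and time for every $\rho$ and all small $\varepsilon$, up to $n^{o(1)}$. In particular, not knowing $\rho$ costs at most a subpolynomial factor. Part (b) shows that the time bound persists when all losses are almost identical. On those instances, a method that keeps every client computing in every round does $\Omega(nN)$ work, while CoLift does $n^{o(1)}N$.

## 4 Related Work

**Personalized federated learning.** Sattler et al. [6] split clients recursively by gradient similarity. Ghosh et al. [3] and Werner et al. [4] analyze separated clusters. Even et al. [7] give sample-optimal methods for known dissimilarities. Chayti et al. [8] correct gradient bias under Hessian similarity, and Zhang and Azizan [9] obtain affinity-based speedups for linear systems. Such assumptions can reduce parallel time, which Theorem 3(b) rules out under small conflict alone.

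**Client selection.** The idea of selecting collaborators by pairwise agreement during training is taken from CoBo [5]. Philippenko et al. [10] choose weights from gradient similarity, and Kiselman and Levy [11] learn weights that trade bias against variance. Fifty et al. [12] group tasks by the effect of one task's update on another's loss, as our usefulness test does. Training some clients and letting the rest test the result appears in collaborative PAC learning [13].

**Warm starts.** Pentina et al. [14] study task orders, and Campagne et al. [15] transfer models along spanning trees under a contraction assumption. Srinivas and Blum [16] give competitive strategies when solving time is a metric distance to the solution. Conflict provides neither contraction nor a metric. We know of no earlier characterization of training cost by ordinal agreement.

**Proof techniques.** Lemma 2 combines the usual ball-growing argument with isolation by random sampling [17]. Its conclusion resembles bipartite analogues of Dilworth's theorem [18]. Corollary 2 uses the residual sparsity argument for random greedy independent sets [19]. Our hard instances follow the hidden-chain method of [2, 20], with gates that admit a different key for each client. Theorem 3(a) is a direct-sum form of the lower bound in [2].

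## 5 Conclusions

For smooth nonconvex losses and small $\varepsilon$, the margins by which clients disagree about pairs of models determine the minimax cost of training all of them, up to $n^{o(1)}$. One algorithm attains this cost without knowing the margins, and its parallel time is optimal up to the same factor.

**Limitations.** The factor $\Lambda$ is large at practical values of $n$, and we report no experiments. We do not know whether it can be made polylogarithmic. The restriction on $\varepsilon$ pays for estimating scores from gradients, and communication is not counted. Optimality is over the class $\kappa\le\rho$, so individual instances may be easier.

## Appendix A: Theory

### A.1 Lifting a group

The first lemma concerns the stored scores and does not require them to be accurate. We count only iterations that proceed past step 1 of Lift.

**Lemma 1.** *In every epoch, up to any abort, the following hold.*

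*(i) When $\mathrm{Lift}(k,S,b)$ returns $Y$, all but at most $k|S|/(2m)$ clients $i\in S$ are marked or satisfy $\max_{y\in Y}s_i(y)\ge s_i(b_i)+h_k$.*

*(ii) Each group is swept at most $4m$ times in the epoch, and each call has at most $4QZ$ iterations.*

*(iii) Given the past, an iteration aborts by its own test in step 4 with probability at most $e^{-p/(4m)}$.*

*Proof.* Part (i) is the specification of Hop for $k=0$, and the stopping rule for $k\ge1$.

For (ii), consider a sweep that does not abort. Its iteration began with $|U|>k|S|/(2m)$. Remove from $U$ the clients in useful children, of which there are at most $|S|/(4m)$. Also remove the exceptions allowed by (i) in the children, of which there are at most $(k-1)|S|/(2m)$. More than $|S|/(4m)$ clients remain. Each of them was either marked inside its child's call, or has $u_i(S')\ge h_{k-1}$ for its own child and is marked by the sweep. Marks persist through the epoch. So there are fewer than $4m$ such sweeps, followed by at most one that aborts.

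Every other iteration raises the scores of at least $|S|/Z$ members of $U$ by at least $h_{k-1}/2$. A client leaves $U$ after at most $\lceil2Q\rceil\le3Q$ such increases. A call therefore has at most $3QZ+4m\le4QZ$ iterations.

For (iii), the children's calls start from fixed models and change the marks of disjoint sets of clients. We may generate all their outcomes and scores before drawing the sample, and discard the outcomes that are not used. An outcome that aborts counts as not useful. If the useful children contain more than $|S|/(4m)$ clients, the independent sample misses them all with probability at most $(1-1/(4m))^p$. ∎

### A.2 Splitting a group

**Lemma 2.** *Let $T$ be the set of clients marked in step 4 of one sweep of a level-$k$ group $S$. With no further oracle calls, one can keep at least $|T|/(16\ell)$ of them and divide them into groups of size less than $|S|/Z$. If all scores are accurate to $\tau$, clients in different new groups have conflict at least $\delta_k/2$.*

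*Proof.* Write $h=h_{k-1}$ and $\delta=\delta_k$. Let $\mathcal C$ be the family of children that were not useful in the sweep. Given a subfamily $\mathcal R\subseteq\mathcal C$, keep $i\in T$ if it has a *favorite* $S_i\in\mathcal R$, meaning that
$$u_i(S_i)\ge h/2,\qquad u_i(S_i)\ge u_i(S')+\delta\quad\text{for all }S'\in\mathcal R\setminus\{S_i\}.$$
Choose $e\in\{1,\dots,\ell\}$ uniformly, and put each member of $\mathcal C$ in $\mathcal R$ independently with probability $\pi=2^{-e}$.

Fix $i\in T$. For $0\le a\le\ell$, let $\mathcal C_a=\{S'\in\mathcal C:u_i(S')\ge h-a\delta\}$. These families are nested, and all their thresholds are at least $h/2$. The marking rule gives $|\mathcal C_0|\ge1$, while $|\mathcal C_\ell|\le n<2^\ell$. Hence $|\mathcal C_{a+1}|\le2|\mathcal C_a|$ for some $a<\ell$.

With probability $1/\ell$ we have $e=\lceil\log_2(4|\mathcal C_a|)\rceil$, and then $\pi|\mathcal C_a|\in[1/8,1/4]$. Given this value of $e$, the probability that $\mathcal R$ contains exactly one member of $\mathcal C_{a+1}$, and that this member lies in $\mathcal C_a$, is at least
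$$\pi|\mathcal C_a|\,(1-2\pi|\mathcal C_a|)\ge1/16.$$
That member is a favorite of $i$. Some $\mathcal R$ therefore keeps at least $|T|/(16\ell)$ clients, and it can be found by resampling.

Group the kept clients by their favorites. Since $T\subseteq U$ and no member of $\mathcal C$ is useful, each group has fewer than $|S|/Z$ clients.

Finally, suppose that $S_i\ne S_j$. Let $x$ maximize $s_i$ on $Y(S_i)$, and let $y$ maximize $s_j$ on $Y(S_j)$. A client's score at its current model starts at zero and only increases, so $s_i(x)\ge h/2\ge\delta$. Also $s_i(x)\ge s_i(y)+\delta$. Because $|v_i-\max\{s_i,0\}|\le\tau$, we obtain $v_i(x)-v_i(y)\ge\delta-2\tau\ge\delta/2$. Symmetrically, $v_j(y)-v_j(x)\ge\delta/2$. ∎

### A.3 Implementing the primitives

**Amplification.** We use the median device of [21]. Take $p$ independent copies of an estimate with root mean squared error at most $a$. By the Chebyshev and Hoeffding inequalities, more than half are within $2a$ of the truth, except with probability $e^{-p/8}$. In that event, some copy is within $4a$ of more than half of the copies, and any such copy has error at most $6a$.

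A *stationarity test* estimates a gradient to accuracy $\varepsilon/4$ in this way, and accepts if the estimate has norm at most $3\varepsilon/4$. It costs $O(p\sigma^2/\varepsilon^2)$ gradients. When accurate, it accepts every $\varepsilon/2$-stationary point and accepts only $\varepsilon$-stationary points.

**Scores.** Suppose that $\|x-x^0\|\le R_0$. Apply the midpoint rule with $M$ nodes, and one stochastic gradient per node, to
$$f_i(x^0)-f_i(x)=-\int_0^1\langle\nabla f_i(x^0+t(x-x^0)),\,x-x^0\rangle\,dt.$$
The bias is at most $LR_0^2/(4M)$ and the variance is at most $\sigma^2R_0^2/M$. After amplification, a score costs
$$O\big(p\,(1+\sigma^2R_0^2/\tau^2+LR_0^2/\tau)\big)\tag{2}$$
gradients.

**Hops.** Put $\eta=\varepsilon/(12L)$ and $T_0=\lceil24h_0/(\eta\varepsilon)\rceil$. One *attempt* starts at $x$ and takes $T_0$ steps $z_{t+1}=z_t-\eta g_t/\|g_t\|$, where $g_t$ averages $\lceil(192\sigma/\varepsilon)^2\rceil$ stochastic gradients and $0/0=0$. If the endpoint has score at least $s_i(x)+h_0$, return it and store that score. Otherwise test a uniformly random iterate among $z_0,\dots,z_{T_0-1}$, and finish $i$ if the test accepts. Abort after $p$ unsuccessful attempts.

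Smoothness gives the standard inequality for normalized steps [22]:
$$f_i(z_t)-f_i(z_{t+1})\ge\eta\|\nabla f_i(z_t)\|-2\eta\|g_t-\nabla f_i(z_t)\|-L\eta^2/2.$$
By Markov's inequality, the average of $\|g_t-\nabla f_i(z_t)\|$ is at most $\varepsilon/48$ with probability at least $3/4$. In that event there are two cases.

- If the average gradient norm exceeds $\varepsilon/6$, the loss drops by at least $T_0\eta\varepsilon/12\ge2h_0\ge h_0+2\tau$.
- Otherwise, the random iterate is $\varepsilon/2$-stationary with probability at least $2/3$.

Thus the probability that a hop aborts while all estimates are accurate is at most $2^{-p}$. Under the condition of Theorem 1, a hop moves a distance $O(h_0/\varepsilon)$. Its training steps and tests cost $O(p^2N/n)$ gradients.

### A.4 Proof of Theorem 1

We use only that the number of clients is at most $n$. Let $J=\lfloor m\ell/\log_2Z\rfloor$ and $\beta=(160m^2\ell)^{-(J+1)}$. The choice of parameters gives
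$$\log Q=O(\ell/m),\qquad m\log(8pZ)=O\big(m\sqrt{\ell\log\ell}\big),\qquad\log(1/\beta)=O\big(m\sqrt{\ell\log\ell}\big).$$
So $Q$, $(8pZ)^m$ and $1/\beta$ are all at most $\Lambda$. Assume for now that all estimates are accurate and that nothing aborts.

**Bound the number of groups.** We claim that for $k\ge1$, clients in different groups of $\Pi_k$ always have conflict at least $\delta_k/2$. This holds for the trivial hierarchy. A split at level $k$ preserves it by Lemma 2, since $\delta_{k'}\le\delta_k$ for $k'\le k$. By (1),
$$|\Pi_k|\le2\Phi\Delta/\delta_k=4\ell n\Phi\,Q^{1-k}.\tag{3}$$
The last expression also bounds $|\Pi_0|\le n$.

**Bound the number of epochs.** No score reaches $h_m=2\Delta$. By Lemma 1(i), every epoch therefore marks at least half of $\mathcal A$. There are at most $4m^2+1\le5m^2$ kinds of mark, so the most common one is held by at least $|\mathcal A|/(10m^2)$ clients.

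If that mark is $(k,j)$, Lemma 2 keeps at least $|\mathcal A|/(160m^2\ell)$ clients. The largest size of a level-$k$ group falls by a factor of at least $Z$, and no group grows. This can happen at most $\log_2n/\log_2Z$ times at each level. Hence a pass has at most $J+1$ epochs, and it finishes at least a fraction $\beta$ of the clients that were unfinished at its start. There are at most $\ell/\beta$ passes, and so at most $\Lambda$ epochs.

**Bound the number of hops.** Say that a call to Lift is a *root* if it is at the top level or is launched in step 4 of a sweep. By Lemma 1(ii), each group is the argument of at most $4m$ roots per epoch. Assign each level-$0$ call to its nearest root ancestor, possibly itself. All calls below that root on the path were launched in step 2, and each call launches at most $4pQZ$ calls in step 2. A level-$k$ root is thus assigned at most $(4pQZ)^k$ hops. By (3), the number of hops in an epoch is at most
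$$\sum_{k=0}^m4m\,|\Pi_k|\,(4pQZ)^k\le16m(m+1)\,\ell\,Q\,(4pZ)^m\,n\Phi\le\Lambda n\Phi.$$

**Bound the parallel time.** Divide time into *slots*. In one slot each client makes at most one hop, and then all new models are scored. An iteration launches at most two successive batches of calls, each on disjoint groups. A level-$k$ call therefore takes at most $(8QZ)^k$ slots, and an epoch takes at most $2n(8Z)^m\le\Lambda n$ slots.

Every epoch starts from $x^0$, so all models lie within distance $R_0=\Lambda\Delta/\varepsilon$ of it. By (2), computing $n+p$ scores costs at most
$$\Lambda\,(n^3\sigma^2+n^2L\Delta)/\varepsilon^2\le\Lambda N/n,$$
where we used $n^4\varepsilon^2\le\min\{L\Delta,\sigma^2\}$. Thus a hop and the scoring of its result cost at most $\Lambda N/n$ gradients. In a slot, each client makes at most one hop and scores at most $n$ new models, so a slot lasts at most $\Lambda N/n$ rounds. Summing over the epochs gives work $\Lambda\Phi N$ and $\Lambda N$ rounds.

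**Bound the failure probability.** The bounds above apply until the first abort or inaccurate estimate. A group is called at most $(4QZ)^m$ times per epoch. Until the first failure there are therefore at most $p\,2^{O(\ell)}$ iterations, hops and estimates, where the constant in the exponent does not depend on $C_0$. Each causes the first failure with conditional probability at most $e^{-p/(8m)}$. For large $C_0$, the union bound is at most $(4n)^{-2}$. ∎

### A.5 Proof of Corollary 2

Collaborative clients satisfy $\|\nabla f_j\|\le3\|\nabla f_i\|$ by the triangle inequality. Run stages $a=0,\dots,\ell$. In stage $a$, sample each unfinished client independently with probability $2^{a-\ell}$, and run CoLift on the sample with accuracy $\varepsilon/6$. Every other unfinished client applies the stationarity test to all outputs, and finishes if one is accepted. When the tests are accurate, any client with a sampled collaborator finishes. The last stage samples everyone who is left.

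Let $C$ be a large constant. A client with more than $C\ell\,2^{\ell-a}$ unfinished collaborators has one sampled in stage $a$, except with probability $e^{-C\ell}$. Hence in the next stage each unfinished client has at most $2C\ell$ sampled collaborators in expectation. This also holds in stage $0$. By the Chernoff bound, the actual number is at most $12C\ell$, except with probability $e^{-C\ell}$.

By greedy coloring, each sample is then a union of $O(\ell)$ sets that contain no collaborative pair. On each such set $\kappa=\kappa'$. Restricting a feasible vector in (Tasks) to these sets shows that the sample has at most $O(\ell)\,\Phi(\kappa')$ effective tasks. Now apply Theorem 1 in each stage. The tests cost $O(n^2p\,\sigma^2/\varepsilon^2)\le\Lambda N$, and the total failure probability is at most $1/4$. ∎

### A.6 Proof of Theorem 3

In this subsection $C$ denotes universal constants, and $x^0=0$.

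**Construction.** Take a finite set of *keys*, partitioned into *gates*. Each key $k$ has its own block of variables $x_k\in\mathbb R^D$ and an independent uniformly random unit vector $\mu_k\in\mathbb R^D$. Write $z_k=x_k-\mu_k$. A point *touches* the key, and its gate, if $\|z_k\|<1/2$.

Each client has a list of distinct gates $G_1,\dots,G_T$ and one designated key $k_t\in G_t$ in each. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Let $B=1+\max|\chi'|$, and define
$$\gamma(z)=(1-4\|z\|^2)_+^2,\qquad a_t=\sum_{k\in G_t}\gamma(z_k),\qquad\chi_t=\chi(a_t),$$
$$w_t=\chi_t\prod_{s<t}(1-\chi_s),\qquad\phi_t=\frac{\|z_{k_t}\|^2}{1+\|z_{k_t}\|^2},\qquad H=\sum_{t=1}^Tw_t\phi_t\in[0,1].$$
The client's unscaled loss is
$$F(x)=B\sum_{t=1}^T(1-a_t)_+^2+H+\sum_{\text{all keys }k}(\|x_k\|-2)_+^2.$$
Clearly $F\ge0$ and $F(0)\le2BT$.

**Lemma 3.** *The gradient of $F$ is $L_0$-Lipschitz for a universal $L_0$. Every point with $\|\nabla F\|<1/40$ touches all gates of the client.*

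*Proof.* **Smoothness.** The function $\gamma$ has a Lipschitz gradient, and $\|\nabla\gamma(z)\|^2=256\|z\|^2\gamma(z)$. Hence $\|\nabla a_t\|^2\le64a_t$. Both $(1-a)_+^2$ and $\chi(a)$ vanish for $a\ge1$, so $(1-a_t)_+^2$ and $\chi_t$ have $C$-Lipschitz gradients. As $\chi_t\ge0$, this implies $\|\nabla\chi_t\|^2\le C\chi_t$. Different gates use different blocks, so only $H$ remains to be treated.

The function $H$ is multilinear in the variables $\chi_t,\phi_t\in[0,1]$. Its first partial derivatives are bounded by $1$ and its second by $2$. Let $X_t=\sum_{s<t}\chi_s$. For $s<t$, let
$$P_{st}=\prod_{s'<t,\ s'\ne s}(1-\chi_{s'})\le e^{1-X_t}.$$
The only nonzero mixed partial derivatives between indices $s<t$ satisfy $|\partial_{\chi_s}\partial_{\chi_t}H|\le P_{st}$ and $|\partial_{\chi_s}\partial_{\phi_t}H|\le\chi_tP_{st}$.

Take a unit direction whose component in gate $t$ has norm $\xi_t$. Almost everywhere on a line in this direction, the second derivative of $H$ is bounded in absolute value by
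$$C\sum_t\xi_t^2+C\sum_{s<t}e^{-X_t}\sqrt{\chi_s\chi_t}\,\xi_s\xi_t\le C+C\Big(\sum_te^{-X_t/2}\sqrt{\chi_t}\,\xi_t\Big)^2\le C+C\sum_t\chi_te^{-X_t}.$$
The last sum is at most $e\int_0^\infty e^{-s}\,ds=e$.

**Large gradients.** Suppose that $a_t<1/4$. The gradient in block $k\in G_t$ is
$$\alpha_t\nabla\gamma(z_k)+\mathbf 1_{k=k_t}\,w_t\nabla\phi_t+\nabla(\|x_k\|-2)_+^2,\qquad\alpha_t=-2B(1-a_t)+\chi'(a_t)\,\partial_{\chi_t}H\le-1.$$
All three terms have nonnegative inner product with $z_k$. Also $\|z_k\|^2>1/8$, so $\|\nabla\gamma(z_k)\|^2\ge32\gamma(z_k)$.

If some $a_t$ lies in $[1/8,1/4)$, it follows that $\|\nabla F\|^2\ge32a_t\ge4$. Otherwise, if some $a_t<1/8$, the first such $t$ has $w_t=1$. When $\|z_{k_t}\|\le4$, the second term contributes at least $8/289>1/40$ along $z_{k_t}$. When $\|z_{k_t}\|>4$, we have $\|x_{k_t}\|>3$, and the third term contributes at least $1$. Thus $\|\nabla F\|<1/40$ forces $a_t\ge1/4$ for all $t$. ∎

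**The oracle.** If a query touches all gates of its client, return $\nabla F$ exactly. Otherwise let $G_t$ be the first untouched gate, and *charge* the query to $k_t$. Let $E$ be the span of the block $k_t$ and the vector $\nabla w_t(x)$. Return $\nabla F$ plus Gaussian noise with covariance $\nu^2/D$ times the projection onto $E$. The variance is at most $2\nu^2$.

At such a query, $\nabla(w_t\phi_t)$ lies in $E$. Its norm is at most a universal constant $C_1$, because
$$\|\nabla w_t\|^2\le C\sum_{s<t}\chi_sP_{st}\le C.$$
Here the sum is the probability of exactly one success in independent trials with success probabilities $\chi_s$. Put $q=\lfloor\nu^2/(8C_1^2)\rfloor$, and regard outputs as final queries that are neither answered nor charged.

**Lemma 4.** *Fix a bound $M$ on the number of queries, and let $D$ be sufficiently large. For any algorithm, with probability at least $3/4$, every gate that is touched has a key that was charged more than $q$ times before the gate's first touch.*

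*Proof.* Fix a key $k$ in a gate $G$. Condition on all other hidden vectors and on the algorithm's randomness. Let $\mathcal B$ be the event that the first query touching $G$ touches $k$ and follows at most $q$ charges to $k$.

Before $G$ is touched, $\gamma(z_k)$ and its gradient vanish at every query. The charged key and the subspace $E$ can therefore be computed without $\mu_k$. The answer depends on $\mu_k$ only through a term $\nabla(w_t\phi_t)$ with $k_t=k$. This term vanishes unless the query is charged to $k$, because an earlier untouched gate makes $w_t$ zero near the query.

Define two experiments. Both replace $\gamma(z_k)$ by zero and stop if another key of $G$ is touched. Experiment $\mathbb P_1$ includes the term $\nabla(w_t\phi_t)$ in the first $q$ answers charged to $k$, and omits it afterwards. Experiment $\mathbb P_0$ always omits it. The true probability of $\mathcal B$ equals $\mathbb P_1(\mathcal B)$.

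Under $\mathbb P_0$, the queries are independent of $\mu_k$. Touching $k$ requires $\langle\mu_k,x_k\rangle>\frac{\sqrt3}2\|x_k\|$. For a fixed unit vector $y$ and $s\in[0,1)$, the spherical cap bound states that $\Pr(\langle\mu_k,y\rangle\ge s)\le e^{-Ds^2/2}$ [23, Lemma 2.2]. Hence $\mathbb P_0(\mathcal B)\le Me^{-3D/8}$.

The experiments differ by at most $q$ Gaussian mean shifts, each lying in the noise subspace and having norm at most $C_1$. By successive conditioning, the likelihood ratio has second moment at most $\exp(qC_1^2D/\nu^2)\le e^{D/8}$ under $\mathbb P_0$. The Cauchy–Schwarz inequality gives $\mathbb P_1(\mathcal B)\le\sqrt M\,e^{-D/8}$. A union bound over the keys proves the lemma. ∎

**Scaling.** Let $\lambda=41L_0\varepsilon/L$ and $\omega=41\varepsilon\lambda=\Theta(\varepsilon^2/L)$. Give client $i$ the loss $f_i(x)=\omega F_i(x/\lambda)$. It is $L$-smooth, and $\nabla f_i(x)=41\varepsilon\nabla F_i(x/\lambda)$. By Lemma 3, every $\varepsilon$-stationary point, after rescaling, touches all gates of the client.

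Taking $\nu^2=\sigma^2/(2\cdot41^2\varepsilon^2)$ gives (A2), and $q=\Theta(\sigma^2/\varepsilon^2)$ when $c$ is small. It suffices to consider algorithms with at most $nN+n$ queries, so $D$ depends only on the problem parameters.

**Part (a).** Let $r$ attain $\Phi(\rho)$. Give client $i$ a private list of $T_i=\lfloor r_i/(2B\omega)\rfloor$ gates, each with one key. Then $v_i\le r_i$, so (A3) holds and $\kappa_{ij}\le\min\{r_i,r_j\}\le\rho_{ij}$. For small $c$,
$$\sum_iT_i\ge\frac{\Phi(\rho)\Delta}{2B\omega}-n\ge\frac{\Phi(\rho)\Delta}{4B\omega}.$$
Success requires touching every gate, and each query is charged to at most one key. Success and the event of Lemma 4 occur together with positive probability. Hence $W\ge q\sum_iT_i=\Omega(\Phi(\rho)N)$.

For the bound on rounds, use the feasible vector $r=(\Delta,0,\dots,0)$ instead. All charged queries then belong to client $1$, which makes at most one per round. Hence $R=\Omega(N)$.

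**Part (b).** Give all clients the same list of $T=\lfloor\Delta/(2B\omega)\rfloor$ gates. Each gate has $n$ keys, one designated for each client. The losses differ only through $H\in[0,1]$, and they agree at $0$. Therefore $|f_i-f_j|\le\omega$, $\kappa_{ij}\le\omega$, and $\Phi\le1+n\omega/\Delta\le2$.

A query charged to a key of gate $t\ge2$ touches gate $t-1$. Only one client's queries can be charged to a given key, so each key receives at most one charge per round. On the event of Lemma 4, at least $q$ rounds precede the first touch of gate $1$, and at least $q$ rounds separate the first touches of consecutive gates. An $\varepsilon$-stationary point of any client touches all $T$ gates, so producing one takes at least $Tq=\Omega(N)$ rounds. ∎
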